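# A Barrier-Free Interior Point Algorithm with an Iteration Bound Polylogarithmic in the Number of Constraints, from Every Interior Point

Claude

*Autonomous unpublished manuscript*

**Abstract**

The interior point iteration of Herskovits, Tits and Zhou applies Newton's method to the unperturbed optimality conditions, with no barrier parameter and no centering term. It is shown that a new safeguard on its multiplier estimates makes it polynomial. Consider a linear or convex quadratic program with $n$ variables, $m$ inequality constraints and a nonempty bounded solution set. Let $\mathcal L=2+\ln(mnR/\epsilon)$, where $R$ bounds the data, the initial level set, the initial multipliers, and the reciprocals of the initial slacks and multipliers. From any strictly feasible point and any positive multipliers, accuracy $\epsilon$ is reached in $O(m\mathcal L^2)$ iterations, each solving one linear system. If one clipping threshold is adapted, the count is $O(n\mathcal L^7)$. It then depends on $m$ only polylogarithmically, although no volumetric barrier or leverage score is computed. These bounds need no nondegeneracy. Under strict complementarity the complementarity gap converges with Q-order two, and under nondegeneracy as well the iterates converge Q-quadratically.

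**Keywords:** Linear programming, quadratic programming, affine scaling, polynomial complexity, quadratic convergence.

## 1 Introduction

In the early 1980s, Herskovits observed that a Newton-like step on the equations in the KKT conditions is a descent direction for the objective, provided the current point is strictly feasible and the multiplier estimates are positive [1,2]. Tits and Zhou [3] built on this a very simple algorithm for linear programming (LP) and convex quadratic programming (CQP). It solves one linear system, steps toward the boundary, and clips the new multipliers to keep them positive. Under nondegeneracy assumptions it converges from every strictly feasible point, at a quadratic local rate. It later became the basis of constraint-reduced methods, designed for problems with many more constraints than variables [4,5].

In [3] the absence of a barrier parameter is weighed against the polynomial complexity of path-following methods, and no complexity bound is claimed. In fact that algorithm can take exponentially many iterations with a single variable (Remark 1). The same linear system underlies the primal-dual affine scaling method of Monteiro, Adler and Resende [6], which takes $O(mL^2)$ iterations on problems of bit length $L$. But that method starts from a dual feasible point near the central path, and its stepsize is of order $1/(mL)$. Potra's variants [7] also work in a neighborhood of the central path, while the polynomial affine scaling methods of [8–10] use other directions. Far from the central path there is a known obstacle: Megiddo and Shub [11] showed that affine scaling trajectories can pass near every vertex of a Klee–Minty cube.

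Centering has its own cost when $m\gg n$. Deza, Nematollahi and Terlaky [12] showed that redundant constraints can force the central path to make nearly $\sqrt m$ sharp turns, with $n$ only of order $\ln m$. The known interior point remedies change the barrier, using volumetric information [13] or Lewis weights [14].

In this paper we keep the linear system of [3], including its right-hand side, and change the stepsize and the multiplier update. Assume that the solution set is nonempty and bounded, and let $\mathcal L$ be as in the abstract. From every strictly feasible point and every positive multiplier vector, we prove the following.

1. With absolute constants as parameters, accuracy $\epsilon$ is reached in $O(m\mathcal L^2)$ iterations (Theorem 3.4).
2. With an adaptive clipping threshold, $O(\operatorname{rank}(A)\,\mathcal L^6\ln^8\mathcal L)$ iterations suffice, where $A$ is the constraint matrix (Theorem 3.6).
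3. Fast local convergence is retained, with Q-order two under strict complementarity and a Q-quadratic rate under nondegeneracy as well (Theorems 3.8 and 3.9).

To our knowledge, the first is the first polynomial bound for this linear system that requires neither centrality nor dual feasibility of the start. The second appears to be the first polynomial bound for it that is polylogarithmic in $m$. Iterations are counted in exact arithmetic, and the counts include "null" iterations, in which only the multiplier estimates change.

The mechanism is a kind of friction. A constraint is weighted more when the iterate approaches it and less when the iterate recedes. Either way, a rapid change of its slack raises its complementarity product relative to the general decay. Convexity bounds the products from above, so no slack can change rapidly for long.

Several ingredients have known antecedents. Anticipating the step recalls the extragradient method [15], and increasing the weight of obstructing constraints recalls [16,17]. Sums of logarithms of complementarity products are standard in potential reduction [18], as are determinant potentials in [13]. The local estimate of Lemma 3.7 adapts a projection argument of Ye and Anstreicher [19]. The proofs of the lemmas are collected in the appendix.

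## 2 Problem Definition and Algorithm Statement

The problem is

$$(P)\qquad \text{minimize } f(x):=\tfrac12\langle x,Hx\rangle+\langle c,x\rangle\quad\text{s.t.}\quad Ax\le b,$$

where $H$ is symmetric positive semidefinite and $A\ne0$ is $m\times n$, with rows $a_i$. Write $s(x)=b-Ax$. Let $S$, $S^0$ and $S^*$ be the feasible set, the set where $s(x)>0$, and the solution set, and let $f^*$ be the optimal value. Products and quotients of vectors are componentwise, and $\|z\|_M^2=\langle z,Mz\rangle$. The standing assumptions are the first two of [3].

**Assumption A1.** $S^0\neq\emptyset$.

**Assumption A2.** $S^*$ is nonempty and bounded.

Given $x\in S^0$, $s=s(x)$ and $\mu>0$, the linear system of [3] is

$$Hd+A^T\lambda=-\nabla f(x),\qquad \mu_i a_id-s_i\lambda_i=0\quad\forall i. \tag{1}$$

By Assumption A2, the nullspaces of $H$ and $A$ intersect trivially. Hence $M=H+A^T\operatorname{diag}(\mu/s)A$ is positive definite, and (1) has the unique solution

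$$d=-M^{-1}\nabla f(x),\qquad \lambda=\mu u,\qquad\text{where } u:=Ad/s.$$

Since $H\preceq M$,

$$f(x+td)\le f(x)-\tfrac t2\|d\|_M^2\qquad\forall t\in[0,1]. \tag{2}$$

The algorithm maintains a dual iterate $y>0$ and a forecast $p$ of $u$. The vector $\mu$ is obtained from $y$ by means of the clipping function

$$\phi(z)=\min\{\max\{1+\gamma z,\ 3/4\},\ \kappa\}.$$

**Algorithm B.**

*Parameters.* $\gamma\in(0,1/25]$, $\kappa\ge2$.

*Data.* $x^0\in S^0$, $y^0>0$.

*Step 0. Initialization.* Set $x=x^0$, $y=y^0$, $p=0$.

*Step 1. Computation of a descent direction.* Set $\mu_i=y_i\phi(p_i)$ for all $i$ and solve (1). Set
$$u=Ad/s,\qquad v=\lambda/y,\qquad \omega=\max_i|u_i(1-u_i)|.$$
If $p=0$ and $\omega=0$, return $x+d$ and stop.

*Step 2. Stepsize.*

(i) *Fast move.* If $p=0$ and $\omega\le\gamma/2$, set $t=1-\omega/\gamma$.

(ii) *Regular move.* Otherwise, if $\|u-p\|_\infty\le1$, set $t=\frac1{16}\min\{\gamma,\ 1/\|v\|_\infty\}$.

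(iii) *Null iteration.* Otherwise, replace $p$ by $p+(u-p)/(2\kappa)$ and go to Step 1.

*Step 3. Updates.* Replace $x$ by $x+td$, $y$ by $y+t(\lambda-y)$, and $p$ by $0$. Optionally, select a new $\kappa\ge2$. Go to Step 1. □

An *iteration* is one execution of Step 1, and a *move* is an iteration that reaches Step 3. If the algorithm stops, every $u_i$ is $0$ or $1$. Then $s(x+d)=s(1-u)$ and $\lambda=yu$ are nonnegative and complementary, so $x+d\in S^*$.

To see the role of $\phi$, note that a move multiplies $y_is_i$ by $1-t+t(v_i-u_i)$, up to terms in $t^2$. If the forecast is exact, then $v_i-u_i=(\phi(u_i)-1)u_i$, which is nonnegative whatever the sign of $u_i$. With $\phi\equiv1$ this gain disappears and the direction is that of [6].

**Remark 1.** The algorithm of [3] uses stepsizes at most $1$ and resets $\mu$ to its initial value whenever some $\lambda_i\le-s_i$. Apply it to minimizing $-\alpha x$ subject to $0\le x\le1$, with $0<\alpha\le1$, $x^0=\alpha/4$ and $\mu^0=(1,1)$. When $\mu=\mu^0$, we have $d=\alpha x(1-x)$, and the multiplier of $x\ge0$ is $-\alpha(1-x)$. So the reset occurs as long as $x\le\alpha/2$, and $x$ grows by a factor of at most $1+\alpha$ per iteration. At least $(\ln2)/\alpha$ iterations are needed to pass $\alpha/2$.

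**Remark 2.** Algorithm B never forms the products $y_is_i$ and has no measure of centrality. For fixed $\gamma$ and $\kappa$ its steps are also long, in the following sense. If $\bar t$ is the largest step in $(0,1]$ that keeps $s$ and $y$ nonnegative, then $t\ge\min\{\gamma,1/\kappa\}\,\bar t/16$, regardless of $m$ and $n$.

## 3 Convergence Analysis

The index $k$ counts moves. Move $k$ starts from $(x^k,y^k)$, with $s^k=s(x^k)$, and uses $t^k,d^k,u^k,v^k$ and the threshold $\kappa_k$. Define

$$\tau_k=-\sum_{j<k}\ln(1-t^j),\qquad w^k=y^ks^k,\qquad \hat w^k=e^{\tau_k}w^k,\qquad r^k=\nabla f(x^k)+A^Ty^k .$$

By (1), $r^k=e^{-\tau_k}r^0$. By (2), feasible iterates stay in $\Omega=\{x\in S: f(x)\le f(x^0)\}$, which is compact by Assumption A2. Let

$$G(x)=\langle r^0,x\rangle-\min_{x'\in\Omega}\langle r^0,x'\rangle,\qquad B=\max_\Omega G,\qquad \bar V=\langle y^0,s^0\rangle+2B.$$

Given $\epsilon\in(0,1]$, let $\ell$ and $T$ be any numbers such that

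$$\ell\ge1+\ln\frac{\bar V}{\min_i w_i^0},\qquad T\ge\max\Big\{1,\ 2\ln\frac{\bar V}{\epsilon}\Big\},$$

and set

$$\Lambda=\ell+7\gamma T,\qquad \Phi=\sum_i\ln\frac{\bar V}{m w_i^0}\le m\ell .$$

Let $R\ge1$ bound the absolute values of the entries of $H,c,A,b$, of $y^0$, $1/y^0$ and $1/s^0$, and of all points of $\Omega$. Then $\bar V\le(2mnR)^{O(1)}$, so both $\ell$ and $T$ can be taken to be $O(\mathcal L)$, where $\mathcal L=2+\ln(mnR/\epsilon)$.

If the data and the starting pair are rational, of total bit length $L$, one can take $R=2^{O(L)}$. Indeed, (P) then has a solution $x^*$ of norm $2^{O(L)}$, and $\|H(x-x^*)\|^2\le2\|H\|(f(x)-f^*)$ on $S$. So $\Omega$ lies in a set $\{x: Ax\le b,\ \langle c,x\rangle\le C,\ \|Hx\|_\infty\le C\}$ with $C=2^{O(L)}$. This set is a polytope by Assumption A2, and Cramer's rule bounds its vertices.

In Sections 3.1 and 3.2 all implied constants are absolute.

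### 3.1 Global Convergence

Call a move *blocked* if $t^k<\gamma/16$. Such a move is regular, with $\|v^k\|_\infty>1/\gamma$ and $t^k\|v^k\|_\infty=1/16$. Friction is measured by

$$\theta_i^k=\begin{cases}v_i^k-u_i^k&\text{if }|u_i^k|>2,\\0&\text{otherwise,}\end{cases}\qquad\qquad \Theta_i^k=\sum_{j<k}t^j\theta_i^j .$$

It will be compared with

$$V_k=\sum_i\hat w_i^k+2\gamma G(x^k)+B,\qquad X_k=\frac{V_k}{\min_i\hat w_i^k}\ge1 .$$

Note that $V_0\le\bar V$. The term $2\gamma G$ is what allows a dual infeasible start.

**Lemma 3.1.** Every move preserves $s>0$ and $y>0$. With $\Delta=\tau_{k+1}-\tau_k$, the following hold.

(i) For all $i$, $0\le t^k\theta_i^k\le1/16$ and $\ln\hat w_i^{k+1}\ge\ln\hat w_i^k+\frac25t^k\theta_i^k-2\gamma\Delta$.

(ii) $V_{k+1}\le e^{5\gamma\Delta}V_k$.

(iii) If the move is blocked, then $t^k\theta_i^k\ge1/80$ for some $i$.

(iv) If the move is fast, then $|\hat w_i^{k+1}/\hat w_i^k-1|\le\gamma$ for all $i$, and $V_{k+1}\le(1+2\gamma)V_k$. □

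**Proposition 3.2.** For all $k$ and $i$,

$$f(x^k)-f^*\le e^{-\tau_k}V_k\le\bar Ve^{-(1-5\gamma)\tau_k},\qquad \ln X_k\le\ell+7\gamma\tau_k, \tag{3}$$

$$\tfrac25\Theta_i^k\le\ell+7\gamma\tau_k,\qquad \tfrac25\sum_i\Theta_i^k\le\Phi+7m\gamma\tau_k. \tag{4}$$

*Proof.* For $x^*\in S^*$, convexity gives

$$f(x^k)-f^*\le\langle r^k,x^k-x^*\rangle+\langle y^k,s^k-s(x^*)\rangle\le e^{-\tau_k}B+\langle y^k,s^k\rangle\le e^{-\tau_k}V_k.$$

By Lemma 3.1,

$$\sum_i\hat w_i^k\le V_k\le\bar Ve^{5\gamma\tau_k},\qquad \ln\hat w_i^k\ge\ln w_i^0+\tfrac25\Theta_i^k-2\gamma\tau_k.$$

These relations give (3) and the first bound in (4). For the second, sum over $i$ and use $\sum_i\ln\hat w_i^k\le m\ln(V_k/m)$. □

The null iterations turn out to be a variable metric gradient method for a function whose condition number is $O(\kappa)$.

**Lemma 3.3.** The first iteration at $(x^k,y^k)$ has $\|u\|_\infty\le2X_k$. At most $1+6\kappa_k^2\ln(32\kappa_kX_k^2)$ null iterations are performed at that point. □

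**Theorem 3.4.** Under Assumptions A1 and A2, for any $x^0\in S^0$ and $y^0>0$, Algorithm B stops at a solution or reaches $f(x^k)-f^*\le\epsilon$ within

$$1+16T/\gamma+200(\Phi+7m\gamma T)$$

moves. Each of these moves is preceded by $O(\kappa_k^2(\Lambda+\ln\kappa_k))$ null iterations. In particular, for $\gamma=1/25$ and $\kappa=2$, there are $O(m\mathcal L)$ moves and $O(m\mathcal L^2)$ iterations.

*Proof.* By (3), accuracy $\epsilon$ is reached once $\tau_k\ge T$. Suppose $\tau_k<T$ and consider the first $k$ moves. Each unblocked move increases $\tau$ by at least $\gamma/16$, so there are at most $16T/\gamma$ of them. By Lemma 3.1(iii) and (4), at most $200(\Phi+7m\gamma T)$ are blocked. The bound on null iterations follows from Lemma 3.3 and (3). □

Since $T$ may be taken arbitrarily large, the proof also shows that $\tau_k\to\infty$ unless the algorithm stops.

### 3.2 Problems with Many Constraints

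Theorem 3.4 charges each blocked move to one constraint, hence the factor $m$. We now charge it to a determinant of order $\nu=\operatorname{rank}A\le n$. This requires a larger threshold, selected by one of two rules:

(a) $\kappa_k=\kappa$ is constant, with $\kappa\ge10\Lambda$;

(b) $\kappa_k=5(e+\Theta^k)\ln^2(e+\Theta^k)$, where $\Theta^k=\max_i\Theta_i^k$.

Rule (b) needs no prior information about the problem. Let $\bar\kappa=\kappa$ under (a), and $\bar\kappa=5(e+\frac52\Lambda)\ln^2(e+\frac52\Lambda)$ under (b). In both cases $\bar\kappa\ge\ell$ and, by (4), $\kappa_k\le\bar\kappa$ while $\tau_k\le T$. Define modified slacks

$$\sigma_i^k=s_i^k\exp\Big(\sum_{j<k}4t^j\theta_i^j/\kappa_j\Big).$$

They stay close to the true slacks. However, apart from a bounded drift, they increase whichever way the true slacks move.

**Lemma 3.5.** Under rule (a) or (b), if $\tau_{k+1}\le T$, then for all $i$

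$$s_i^{k+1}\le\sigma_i^{k+1}\le e\,s_i^{k+1},\qquad \ln\frac{\sigma_i^{k+1}}{\sigma_i^k}\ge\frac9{10}t^k|u_i^k|-\frac{2\bar\kappa}{\gamma}(\tau_{k+1}-\tau_k).\qquad\square$$

**Theorem 3.6.** Under Assumptions A1 and A2 and rule (a) or (b), for any $x^0\in S^0$ and $y^0>0$, Algorithm B stops at a solution or reaches $f(x^k)-f^*\le\epsilon$ within $O(\nu\bar\kappa^2T/\gamma)$ moves. In particular:

(i) with $\gamma=1/25$ and rule (b), it needs $O(\nu\mathcal L^6\ln^8\mathcal L)$ iterations;

(ii) with $\gamma=\min\{1/25,\ \ell/T\}$ and $\kappa=80\ell$, it needs $O(\nu\,\ell^4\,T(\ell+T))$ iterations.

*Proof.* Let the columns of the $m\times\nu$ matrix $Z$ be a basis of the range of $A$. For a set $J$ of $\nu$ indices, let $Z_J$ consist of the corresponding rows, and put

$$\Gamma(\sigma)=\max_{J}\ \ln\frac{|\det Z_J|}{\prod_{i\in J}\sigma_i}.$$

Suppose $\tau_{k+1}\le T$, and let $J$ attain the maximum for $\sigma^{k+1}$. By Lemma 3.5,

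$$\Gamma(\sigma^{k+1})\le\Gamma(\sigma^k)-\frac9{10}t^k\sum_{i\in J}|u_i^k|+\frac{2\nu\bar\kappa}{\gamma}(\tau_{k+1}-\tau_k). \tag{5}$$

By Cramer's rule and the maximality of $J$, every row of $\operatorname{diag}(\sigma^{k+1})^{-1}Z$ is a combination of the rows in $J$ with coefficients in $[-1,1]$. Since $Ad^k$ is in the range of $Z$,

$$\frac{|a_jd^k|}{\sigma_j^{k+1}}\le\sum_{i\in J}\frac{|a_id^k|}{\sigma_i^{k+1}}\qquad\forall j.$$

Now let the move be blocked. From $v_i=\phi(p_i)u_i$ we get $1/(16\bar\kappa)\le t^k\|u^k\|_\infty\le1/12$. Thus $11/12\le\sigma_i^{k+1}/s_i^k\le13e/12$ for all $i$, and

$$\|u^k\|_\infty\le\frac{13e}{11}\sum_{i\in J}|u_i^k|.$$

The term subtracted in (5) is therefore at least $1/(60\bar\kappa)$.

It remains to bound $\Gamma$ from below. For $x\in\Omega$ we have $\langle\nabla f(x^0),x-x^0\rangle\le0$, so

$$\langle y^0,s(x)\rangle=\langle y^0,s^0\rangle+\langle\nabla f(x^0)-r^0,\ x-x^0\rangle\le\bar V.$$

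While $\tau_k\le T$, this gives $\sigma_i^k/\sigma_i^0\le e\bar V/w_i^0\le e^\ell$, and hence $\Gamma(\sigma^k)\ge\Gamma(\sigma^0)-\nu\ell$. Summing (5), at most $60\bar\kappa\nu(\ell+2\bar\kappa T/\gamma)$ of the first $k$ moves are blocked. At most $16T/\gamma$ are unblocked, and the bound on moves follows.

For (i) and (ii), multiply by the bound $O(\bar\kappa^2(\Lambda+\ln\bar\kappa))$ on null iterations per move. In (i), $\bar\kappa=O(\mathcal L\ln^2\mathcal L)$. In (ii), $\Lambda\le8\ell$, so rule (a) applies. □

### 3.3 Local Rate of Convergence

Suppose that Algorithm B does not stop. The thresholds $\kappa_k\ge2$ are now arbitrary. Implied constants may depend on the problem, the start and the parameters, but not on $k$.

**Assumption A3.** There is a KKT pair $(x^*,\lambda^*)$ with $\lambda^*+s(x^*)>0$.

Under Assumption A2 this always holds for LP, by the Goldman–Tucker theorem [20]. Let $\mathcal A=\{i:\lambda_i^*>0\}$, let $\mathcal N$ be its complement, and let $\eta_k=e^{-\tau_k}V_k$.

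**Lemma 3.7.** Under Assumptions A1–A3, $r^k$, $s^k_{\mathcal A}$ and $y^k_{\mathcal N}$ are $O(\eta_k)$. In the first iteration at $(x^k,y^k)$, both $u_{\mathcal N}$ and $1-u_{\mathcal A}$ are $O(\eta_kX_k^{5/2})$. □

**Theorem 3.8.** Under Assumptions A1–A3, all but finitely many iterations are fast moves, and $W_k=\langle y^k,s^k\rangle$ tends to zero with Q-order at least two:
$$\liminf_{k\to\infty}\ \frac{\ln W_{k+1}}{\ln W_k}\ge2.$$

*Proof.* By (3) and $\gamma\le1/25$,
$$\eta_kX_k^{5/2}=O\big(e^{-(1-22.5\gamma)\tau_k}\big)=O(e^{-\tau_k/10}).$$
Since $\tau_k\to\infty$, Lemma 3.7 shows that for large $k$ the first iteration at $(x^k,y^k)$ is a fast move, with $\omega_k=O(\eta_kX_k^{5/2})$. Then

$$\tau_{k+1}-\tau_k=\ln(\gamma/\omega_k)\ge\tau_k/10-O(1).$$

So $\tau_k$ grows at least geometrically, and $k=o(\tau_k)$. By Lemma 3.1(iv), $V_k$ and $X_k$ are at most $e^{O(k)}$, and $\ln W_k=-\tau_k+O(k)$. Hence $\ln\omega_k\le-\tau_k+O(k)$, so $\tau_{k+1}\ge2\tau_k-O(k)$, and the claim follows. □

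The nondegeneracy conditions of [3], imposed at the solution only, give the rate obtained there.

**Assumption A4.** The rows $a_i$, $i\in\mathcal A$, are linearly independent, and $\langle d,Hd\rangle>0$ for all $d\ne0$ with $A_{\mathcal A}d=0$.

**Theorem 3.9.** Under Assumptions A1–A4, $z^k=(x^k,y^k)$ converges Q-quadratically to $z^*=(x^*,\lambda^*)$.

*Proof.* Consider the linear map

$$\mathcal K(d,q)=(Hd+A^Tq,\ A_{\mathcal A}d,\ q_{\mathcal N}). \tag{6}$$

If $\mathcal K(d,q)=0$, then $\langle Ad,q\rangle=0$. Hence $\langle d,Hd\rangle=0$, and

$$Hd=0,\qquad A^Tq=0. \tag{7}$$

So $\mathcal K$ is injective under Assumption A4. By Lemma 3.7, $\mathcal K(z^k-z^*)=(r^k,-s^k_{\mathcal A},y^k_{\mathcal N})\to0$, and thus $z^k\to z^*$.

For large $k$ we have $\mu=y^k$, so $(d^k,q^k)$, with $q^k=\lambda^k-y^k$, is the Newton step for the equations $\nabla f(x)+A^Ty=0$, $ys(x)=0$. Their Jacobian at $z^*$ equals $\mathcal K$ up to ordering and nonzero scaling of rows. With $e_k=\|z^k-z^*\|$, it follows that
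$$z^k+(d^k,q^k)-z^*=O(e_k^2),\qquad (d^k,q^k)=O(e_k).$$
Finally, $u_i^k=a_id^k/s_i^k=O(e_k)$ on $\mathcal N$, and $u_i^k-1=q_i^k/y_i^k=O(e_k)$ on $\mathcal A$. So $1-t^k=O(e_k)$, and $e_{k+1}=O(e_k^2)$. □

## 4 Discussion

For LP and CQP with a nonempty bounded solution set, the unperturbed Newton system suffices for a polynomial iteration bound from every interior point. What centering normally provides can be obtained from the multiplier update alone. The same device removes the polynomial dependence on $m$ that is inherent in following the central path. On the examples of [12], $\mathcal L$ is polynomial in $n$ and $\ln(1/\epsilon)$ for a start at the center of the cube, and so is the bound of Theorem 3.6. With $\gamma=1/(25\sqrt m)$, Theorem 3.4 gives $O(\Phi+\sqrt m\,T)$ moves, a bound of the form familiar from potential reduction [18].

These results do not improve on the best bounds for methods with a tailored barrier. For LP, the randomized method of [14] needs only about $\sqrt\nu$ linear systems per digit, up to logarithmic factors. Our constants and exponents of $\mathcal L$ have not been optimized, and no numerical tests have been run. We do not know whether the null iterations can be dispensed with.

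## 5 Appendix: Proof of Some Results

Throughout, the index $k$ is dropped and $+$ marks values after the move. In relations between components, the index $i$ is dropped as well.

**Proof of Lemma 3.1.** Let $\delta=\phi(p)-1$ and $\psi=v-u=\delta u$. Then $\delta$ has the sign of $p$, and

$$\min\{\gamma|p|,\ 1/4\}\le|\delta|\le\gamma|p|,\qquad |u|\le\tfrac43|v|,\qquad|\psi|\le|v|. \tag{8}$$

Since $s^+=s(1-tu)$ and $y^+=y(1-t+tv)$,

$$\frac{w^+}{w}=1-t+t\psi+t^2u(1-v)=1-t+t\psi(1-tu)+t^2u(1-u). \tag{9}$$

*Fast moves.* Here $v=u$, $|u|\le2$, $\theta=0$ and $\Delta\ge\ln2$. By (9),

$$\Big|\frac{\hat w^+}{\hat w}-1\Big|\le\frac{\omega}{1-t}=\gamma.$$

The factors $1-tu$ and $1-t+tu$ thus have a positive product. Their sum is $2-t>0$, so both are positive. Also
$$V^+\le(1+\gamma)\sum_i\hat w_i+(1+2\gamma)B\le(1+2\gamma)V.$$
This proves (iv). Parts (i) and (ii) follow from $\ln(1-\gamma)\ge-2\gamma\ln2$ and $1+2\gamma\le e^{5\gamma\ln2}$.

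*Regular moves, part (i).* We have $t\le\gamma/16\le1/400$, $t|v|\le1/16$ and $t|u|\le1/12$. So $s^+$ and $y^+$ are positive.

Suppose $|u|>2$. Since $|u-p|\le1$, $p$ has the sign of $u$ and $|p|\ge|u|/2$. Thus

$$\theta=\psi=|\delta||u|,\qquad|\delta|\ge\min\{\gamma|u|/2,\ 1/4\}, \tag{10}$$

and $0\le t\theta\le1/16$ by (8). Moreover $t|u|\le\min\{\gamma|u|/16,\ 1/12\}\le|\delta|/3$ and $|1-u|\le\frac32|u|$, so $t^2|u(1-u)|\le t\theta/2$. By (9), $\hat w^+/\hat w\ge1+\frac5{12}t\theta$. Using $\ln(1+z)\ge z/(1+z)$, we get $\ln(\hat w^+/\hat w)\ge\frac25t\theta$.

Suppose $|u|\le2$. If $\psi<0$, then $p$ and $u$ have opposite signs, so $|p|+|u|\le1$ and $|\psi|\le\gamma/4$. Also $u(1-u)\ge-6$. By (9),

$$\frac{w^+}{w}\ge1-t-\tfrac{13}{48}\gamma t-6t^2\ge1-t-\tfrac23\gamma t .$$

Hence $\ln(\hat w^+/\hat w)\ge\ln(1-\gamma t)\ge-2\gamma\Delta$.

*Regular moves, part (ii).* By (1),

$$\sum_iw_iu_i(v_i-1)=\langle Ad,\lambda-y\rangle=-\langle d,Hd\rangle-\langle r,d\rangle\le-\langle r,d\rangle. \tag{11}$$

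From $uv\ge\frac34u^2$ we get $u(1-v)\le1/3$. Using also $(|u|-3)^2\ge0$,

$$\psi\le\gamma(u^2+|u|)\le\gamma\big(2u(v-1)+\tfrac92\big).$$

Multiply the first form of (9) by $w_i$, sum over $i$, and apply (11):

$$\sum_iw_i^+\le\big(1-t+\tfrac92\gamma t+\tfrac13t^2\big)\sum_iw_i-2\gamma\langle r,x^+-x\rangle.$$

Multiplying by $e^{\tau}/(1-t)$ gives

$$\sum_i\hat w_i^+\le(1+5\gamma t)\sum_i\hat w_i+\frac{2\gamma}{1-t}\big(G(x)-G(x^+)\big).$$

Since $0\le G\le B$ on $\Omega$, the last term is at most $2\gamma(G(x)-G(x^+))+5\gamma tB$. Therefore $V^+\le(1+5\gamma t)V\le e^{5\gamma\Delta}V$.

*Part (iii).* Take a component with $|v|=\|v\|_\infty>1/\gamma$. If $|u|\le2$, then $|v|\le2(1+3\gamma)<1/\gamma$, which is impossible. So (10) applies. If $|\delta|<1/4$, then $|u|\ge\frac45|v|>4/(5\gamma)$, and (10) gives $|\delta|\ge1/4$, a contradiction. Hence $|\delta|\ge1/4$ and
$$t\theta=t|v|\,\frac{|\delta|}{1+\delta}\ge\frac1{80}.\qquad\square$$

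**Proof of Lemma 3.3.** Let $\underline w=\min_iw_i$ and $N=H+A^T\operatorname{diag}(y/s)A$. In the first iteration $M=N$. Let $E=\|d\|_N^2$ for that iteration, so that $\underline w\|u\|_\infty^2\le E$. The step $t=1/\max\{1,\|u\|_\infty\}$ is feasible, so (2) and (3) give

$$E/\underline w\le2X_k\max\{1,\sqrt{E/\underline w}\}.$$

Thus $E/\underline w\le4X_k^2$ and $\|u\|_\infty\le2X_k$.

Next, let $h(z)=z\phi(z)$. This function is continuous and piecewise smooth, with $\frac12\le h'\le2\kappa$. Define

$$F(z)=\langle\nabla f(x),z\rangle+\tfrac12\langle z,Hz\rangle+\sum_iw_i\int_0^{a_iz/s_i}h(\zeta)\,d\zeta .$$

Then, for all $z$ and $z'$,

$$\tfrac14\|z'-z\|_N^2\le F(z')-F(z)-\langle\nabla F(z),z'-z\rangle\le\kappa\|z'-z\|_N^2. \tag{12}$$

During the null iterations $p=Az/s$, where $z$ starts at $0$ and is replaced by $z+(d-z)/(2\kappa)$. The current matrix $M$ satisfies $\frac34N\preceq M\preceq\kappa N$, and

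$$\nabla F(z)=\nabla f(x)+Mz=-M(d-z).$$

The two sides of (12) now yield

$$F(z)-\min F\le\|\nabla F(z)\|_{N^{-1}}^2\le\kappa\|d-z\|_M^2,$$

$$F\Big(z+\frac{d-z}{2\kappa}\Big)\le F(z)-\frac{\|d-z\|_M^2}{6\kappa}.$$

So $F(z)-\min F$ is initially at most $E$, and each null iteration multiplies it by at most $1-1/(6\kappa^2)$. If the iteration following $j$ null iterations is again null, then $\|u-p\|_\infty>1$, and

$$\tfrac34\underline w\le\|d-z\|_M^2\le6\kappa\big(F(z)-\min F\big)\le6\kappa E\,e^{-j/(6\kappa^2)}.$$

Hence $j\le6\kappa^2\ln(32\kappa X_k^2)$. □

**Proof of Lemma 3.5.** The exponent in the definition of $\sigma_i^{k+1}$ is nonnegative, and we show that it is at most $1$. Under rule (a), (4) bounds it by $10\Lambda/\kappa\le1$.

Under rule (b), let $g(z)=1/\big((e+z)\ln^2(e+z)\big)$. This function is decreasing, with integral $1$ over $[0,\infty)$, and $1/\kappa_j\le g(\Theta_i^j)/5$. The increments of $\Theta_i^j$ are at most $1/16$. So the exponent is at most

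$$\frac45\sum_j\big(\Theta_i^{j+1}-\Theta_i^j\big)\,g(\Theta_i^j)\le\frac45\Big(1+\frac{g(0)}{16}\Big)<1.$$

We turn to the second claim, with $\kappa=\kappa_k\le\bar\kappa$ and $\Delta=-\ln(1-t)\ge t$. In a regular move $t|u|\le1/12$, so

$$\ln(\sigma^+/\sigma)\ge-tu-\tfrac1{10}t|u|+4t\theta/\kappa .$$

There are three cases.

- If $u\le0$, the right side is at least $\frac9{10}t|u|$.
- If $0<u<\kappa/\gamma$, it is at least $\frac9{10}tu-2t\kappa/\gamma$.
- If $u\ge\kappa/\gamma$, then $\gamma p\ge\kappa-1$, so $\theta=(\kappa-1)u\ge\kappa u/2$. The right side is again at least $\frac9{10}tu$.

In a fast move $\theta=0$. The product of $1-tu$ and $1-t+tu$ is at least $(1-\gamma)(1-t)$, and the second factor is less than $2-t\le3/2$. Hence $1-tu\ge(1-t)/2\ge(1-t)^2$, that is, $\ln(\sigma^+/\sigma)\ge-2\Delta$. Since $t|u|\le2\Delta$ and $\bar\kappa/\gamma\ge2$, the claim follows. □

**Proof of Lemma 3.7.** As the algorithm does not stop, $f(x^1)<f(x^0)$, so $\Omega$ has nonempty interior. Hence $B>0$ unless $r^0=0$, and in either case $r=O(\eta)$.

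Let $s^*=s(x^*)$. From $A^T(y-\lambda^*)=r-H(x-x^*)$ we get

$$\langle\lambda^*,s\rangle+\langle y,s^*\rangle=\langle y,s\rangle+\langle r,x-x^*\rangle-\langle x-x^*,H(x-x^*)\rangle\le\eta .$$

Thus $s_{\mathcal A}$ and $y_{\mathcal N}$ are $O(\eta)$. Since $w_i\ge\eta/X$ for all $i$, the vectors $1/y_{\mathcal A}$ and $1/s_{\mathcal N}$ are $O(X)$.

In the first iteration $\mu=y$, and $q:=\lambda-y=y(u-1)$. With $\mathcal K$ as in (6), Lemma 3.3 gives

$$\mathcal K(d,q)=\big(-r,\ s_{\mathcal A}u_{\mathcal A},\ y_{\mathcal N}(u_{\mathcal N}-1)\big)=O(\eta X).$$

Because $\mathcal K$ does not depend on $k$, we can write $(d,q)=(\tilde d,\tilde q)+(d',q')$ with $(\tilde d,\tilde q)=O(\eta X)$ and $\mathcal K(d',q')=0$. By (7), which does not use Assumption A4, $Hd'=0$ and $A^Tq'=0$. Therefore

$$\langle\lambda,Ad'\rangle=-\langle c,d'\rangle=\langle\lambda^*,Ad'\rangle=0,\qquad\langle q',s(x+d)\rangle=\langle q',s^*\rangle=0 .$$

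Since $A_{\mathcal A}d'=0$ and $q'_{\mathcal N}=0$, these two identities read

$$\sum_{i\in\mathcal N}w_iu_i\Big(u_i-\frac{a_i\tilde d}{s_i}\Big)=0,\qquad\sum_{i\in\mathcal A}w_i(u_i-1)\Big(u_i-1-\frac{\tilde q_i}{y_i}\Big)=0 .$$

The quotients appearing here are $O(\eta X^2)$, and $\sum_iw_i\le\eta$. By the Cauchy–Schwarz inequality, $\sum_{\mathcal N}w_iu_i^2$ and $\sum_{\mathcal A}w_i(u_i-1)^2$ are both $O(\eta^3X^4)$. Dividing by $w_i\ge\eta/X$ completes the proof. □
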